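# When Does Attention Help? Sharp Thresholds for Signal Recovery from Short and Long Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when principal component analysis (PCA) recovers a hidden direction from attention-pooled sequences in the fixed-vocabulary model of Seddik (2026). That work predicts a recovery threshold depending on the pooling weights $w$ only through $w^\top Rw/\|w\|^2$, where $R$ is the positional correlation matrix. We show that the prediction fails in its own regime: for bounded sequence length $T$ and bounded signal, the top eigenvalue diverges and the top eigenvector becomes orthogonal to the signal. We then find the exact first-order behavior of both, for arbitrary weights and for lengths from $T=1$ to $T=o(V)$, where $V$ is the vocabulary size. The signal competes with the bulk edge, the mean embedding and the most heavily sampled tokens. The strength of those tokens is given by an explicit scalar minimization. For fixed $T$, recovery is all-or-nothing at squared signal strength of order $\log V/\log\log V$, and mean pooling is optimal whenever $R$ has nonnegative entries. After centering, a continuous transition appears at an explicit length, of order $\log V$ for mean pooling and $\log V\log\log V$ for causal attention weights.

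## 1 Introduction

An attention layer summarizes a sequence by a weighted average of token embeddings. One way to judge the weights is to ask how well a latent direction can be estimated from these averages.

For spiked covariance matrices, such questions are answered by the Baik–Ben Arous–Péché (BBP) transition and the associated overlap formulas [2, 3, 4]. Seddik [1] applied this approach to sequences whose tokens come from one fixed Gaussian mixture table. He obtained a bulk law, an outlier location, an alignment formula and optimal weights. The derivation replaces the pooled vectors by Gaussian vectors. For bounded $T$ this step is invalid, since the matrix that records which tokens occur in which sequences is sparse.

We analyze the model without that replacement. Our contributions are: **(1)** the asymptotic norm of the token co-occurrence matrix for all weights, including the critical range $T\asymp\log V$ (Theorem 1); **(2)** our main result, the top eigenvalue, recovery threshold and alignment of PCA in all these regimes (Theorem 2), which corrects Theorems 3–4 of [1] and removes the restriction to bounded length and signal; **(3)** the optimal weights for short sequences, and a condition under which the weights proposed in [1] are optimal for long ones (Theorem 3); and **(4)** the critical lengths for mean pooling and causal attention (Corollary 2 and Proposition 2).

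**Related work.** Large degrees govern the extreme eigenvalues of very sparse graphs [5]. Alt, Ducatez and Knowles [6] and Tikhomirov and Youssef [7] found the sharp transition at logarithmic degree, and [8, 9] treat rectangular matrices. The relation between a degree and its outlier in Theorem 1 follows the pattern of these works. They assume independent entries, whereas each of our columns contains every weight exactly once, and the weights may have very different sizes. BBP transitions for sparse noise above the logarithmic scale are proved in [10, 11]. Recovery in noise of bounded average degree is studied by statistical-physics methods in [12, 13].

Our norm bound uses no path counting. It combines a moving barrier, as in [14, 15], with the Golden–Thompson argument of Ahlswede and Winter [16], applied only on the outlying eigenspace. The barrier follows a characteristic of the Marchenko–Pastur equation, a device used for Wigner matrices in [17]. The final finite-rank computation follows [4].

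## 2 Sequence Statistical Model

### 2.1 Two-class embedding table

We use the model of [1]. The table is $\mathbf E=\mu s^\top+Z\in\mathbb R^{d\times V}$. Here $\mu\neq0$ is deterministic, $s\in\{\pm1\}^V$ has $V/2$ entries of each sign, and $Z$ has independent standard Gaussian entries. The target is $u=\mu/\|\mu\|$.

### 2.2 Sequence data

Let $\xi_1,\dots,\xi_N\in\{\pm1\}^T$ be i.i.d. with mean zero and correlation matrix $R$. Their law is otherwise arbitrary. Given these signs, the tokens $x_{n,t}$ are independent and uniform on $\{v:s_v=\xi_{n,t}\}$. Fix $w\in\mathbb R^T$ with $\sum_tw_t=1$, and write $e_v$ for a coordinate vector. Let $\mathbf C$ have columns $\mathbf c_n=\sum_tw_t\mathbf Ee_{x_{n,t}}$. We study the matrix of [1] and its centered version,
$$S=\tfrac1N\mathbf C\mathbf C^\top,\qquad S^\circ=\tfrac1N\mathbf CP_N\mathbf C^\top,\qquad P_N=I-\tfrac1N\mathbf 1\mathbf 1^\top .$$
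Throughout,
$$\alpha=w^\top Rw,\qquad \kappa=\|w\|^2,\qquad \bar w=w/\|w\|,\qquad c=V/N .$$

**Assumption 1 (Growth rates).** $V\to\infty$, $d/V\to\delta\in(0,\infty)$, $d/N\to\gamma\in(0,\infty)$, and $T(1+\|\mu\|^2)=o(V)$.

This assumption is in force everywhere. The length, weights, signal and sign law may all depend on $V$. The setting of [1] is the case $T=O(1)$, $\|\mu\|=O(1)$.

## 3 Main Results

### 3.1 Pooled covariance decomposition

Let $P$ be the orthogonal projection of $\mathbb R^V$ onto $\{\mathbf 1,s\}^\perp$. Put
$$y_{n,t}=Pe_{x_{n,t}},\qquad b_n=\sum_t\bar w_ty_{n,t},\qquad B=[b_1,\dots,b_N],\qquad K=cBB^\top .$$
We call $K$ the co-occurrence matrix. Since $e_{x_{n,t}}=y_{n,t}+(\mathbf 1+\xi_{n,t}s)/V$,
$$\frac{\mathbf C}{\sqrt{\kappa N}}=\frac{\tilde\mu\,\zeta^\top}{\sqrt N}+\frac{\bar z\,\mathbf 1^\top}{\sqrt{\kappa N}}+Y,\qquad Y=\frac{ZB}{\sqrt N},\tag{1}$$
where $\tilde\mu=\mu+Zs/V$, $\bar z=Z\mathbf 1/V$ and $\zeta_n=\bar w^\top\xi_n$. The objects $\tilde\mu$, $\bar z$ and $ZP$ are independent. The population second moment is
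$$\mathbb E[\mathbf c_n\mathbf c_n^\top\mid Z]=\alpha\tilde\mu\tilde\mu^\top+\bar z\bar z^\top+\kappa ZPZ^\top/V .$$
Both $\|\tilde\mu-\mu\|^2$ and $\|\bar z\|^2$ tend to $\delta$, so both vectors affect the outliers. They are absent from the decomposition in [1].

### 3.2 Limiting spectrum of $S$

Let $\mathrm{MP}_a$ be the Marchenko–Pastur law with mean one and ratio $a$.

**Proposition 1 (Bulk law).** The empirical spectral distribution of $S/\kappa$ converges in probability to $\mathrm{MP}_\delta\boxtimes\mathrm{MP}_\gamma$ if and only if $\|\bar w\|_\infty\to0$.

*Proof.* See Appendix D.

The law in [1, Theorem 1] therefore requires $T\to\infty$. It is known that localized vectors can violate the Marchenko–Pastur law [18], and we need Proposition 1 mainly as a first step. For $\rho>\delta$ define
$$\Lambda(\rho)=\frac{\rho(\rho-\delta+1)(\rho-\delta+\gamma)}{(\rho-\delta)^2},\qquad \Omega(\rho)=\frac{\rho-\delta}{\rho-\delta+\gamma}\,\Lambda'(\rho).$$
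The derivative
$$\Lambda'(\rho)=1-\frac{\delta+\gamma+\delta\gamma}{(\rho-\delta)^2}-\frac{2\delta\gamma}{(\rho-\delta)^3}$$
has a unique zero $\rho_{\rm edge}$, which exceeds $\delta+\sqrt{\delta\gamma}$. The right edge of $\mathrm{MP}_\delta\boxtimes\mathrm{MP}_\gamma$ is $\Lambda(\rho_{\rm edge})$.

### 3.3 Spike behavior of the co-occurrence matrix

By chance, a few tokens receive much more squared weight than the average token. We call them hubs. Their size relative to the average is
$$h=h(w)=\min_{\theta>0}\frac{c\log V+\Gamma(\theta)}{\theta},\qquad \Gamma(\theta)=\sum_{t=1}^T\big(e^{\theta\bar w_t^2}-1\big).\tag{2}$$
Let $\Phi(a)=a\big(1+\frac c{a-1}\big)$ for $a\ge1+\sqrt c$, and $\Phi(a)=(1+\sqrt c)^2$ for smaller $a$.

**Theorem 1 (Co-occurrence norm).** $\|K\|/\Phi(h)\to1$ in probability.

*Proof.* See Appendix C.

### 3.4 Spike behavior of the sample covariance

Define three spike strengths,
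$$\rho_{\rm sig}=\frac\alpha\kappa\big(\|\mu\|^2+\delta\big),\qquad \rho_{\rm hub}=\delta h(w),\qquad \rho_{\rm mean}=\frac\delta\kappa .$$
The level that the signal must exceed is
$$\rho_0=\max\{\rho_{\rm edge},\rho_{\rm hub},\rho_{\rm mean}\}\ \text{ for }S,\qquad \rho_0=\max\{\rho_{\rm edge},\rho_{\rm hub}\}\ \text{ for }S^\circ .$$

**Theorem 2 (Top eigenvalue and alignment).** Let $\lambda_1$ be the largest eigenvalue of $S$ or $S^\circ$. Let $\hat u$ be a corresponding unit eigenvector, chosen uniformly in case of a tie. The following limits hold in probability.

**(a)** The top eigenvalue satisfies
$$\frac{\lambda_1}{\kappa\,\Lambda(\max\{\rho_{\rm sig},\rho_0\})}\to1 .$$

**(b)** If $\liminf\rho_{\rm sig}/\rho_0>1$, then
$$(\hat u^\top u)^2-\frac{\|\mu\|^2}{\|\mu\|^2+\delta}\,\Omega(\rho_{\rm sig})\to0 .$$

**(c)** If $\limsup\rho_{\rm sig}/\rho_0<1$, then $(\hat u^\top u)^2\to0$.

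*Proof.* See Appendix D.

Any of the three strengths may diverge. In this notation, the outlier equation and alignment formula of [1] give $\kappa\Lambda(\rho)$ and $\Omega(\rho)$ at $\rho=\alpha\|\mu\|^2/\kappa$, with threshold $\rho_{\rm edge}$. Theorem 2 changes the signal strength, the alignment and the threshold.

### 3.5 Phase transition thresholds

By Theorem 2, the transition occurs at
$$\|\mu\|^2=\frac\kappa\alpha\,\rho_0-\delta .\tag{3}$$
If this value is positive, the alignment is continuous there when $\rho_0=\rho_{\rm edge}$ and jumps when $\rho_0>\rho_{\rm edge}$.

**Corollary 1 (Short sequences).** Suppose $\log T=o(\log\log V)$, and set
$$\mu_\star^2=\gamma\,\frac{\|w\|_\infty^2}{\alpha}\,\frac{\log V}{\log\log V}.$$
For both $S$ and $S^\circ$, the alignment $(\hat u^\top u)^2$ tends in probability to $1$ if $\liminf\|\mu\|/\mu_\star>1$, and to $0$ if $\limsup\|\mu\|/\mu_\star<1$. In particular, if $T$ and $\|\mu\|$ are bounded, then for all weights
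$$\lambda_1=(1+o_P(1))\,\gamma\|w\|_\infty^2\frac{\log V}{\log\log V},\qquad (\hat u^\top u)^2=o_P(1).$$

Let $J(x)=x\log x-x+1$.

**Corollary 2 (Critical length for mean pooling).** Let $w=\mathbf 1/T$ and $T/\log V\to b\in(0,\infty)$. Then $h$ converges to the root in $(1,\infty)$ of $J(h)=\gamma/(\delta b)$. Hence $\lim\rho_{\rm hub}\le\rho_{\rm edge}$ if and only if
$$b\ge\frac{\gamma}{\delta\,J(\rho_{\rm edge}/\delta)} .$$

*Proofs.* See Appendix E.

Hubs grow slowly with $V$. The bulk experiment in [1] uses $d=500$, $V=800$, $N=1000$ and $T=10$. For mean pooling at this size, our formulas give $\rho_{\rm hub}\approx1.4$ and $\rho_{\rm edge}\approx2.0$. This suggests why hubs were not seen there.

## 4 Optimal Attention Weights

The top eigenvector of $R$ maximizes $\alpha/\kappa$ [1, Theorem 5]. Whether this is the right objective depends on the sequence length.

**Theorem 3 (Optimal weights).**

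**(a)** Fix $T$ and $R$. Minimizing $\mu_\star$ amounts to maximizing $\alpha/\|w\|_\infty^2$, and
$$\sup_{\mathbf 1^\top w=1}\frac{w^\top Rw}{\|w\|_\infty^2}=\max_{\sigma\in\{\pm1\}^T}\sigma^\top R\sigma .$$
The maximizers are exactly the vectors $\sigma/\mathbf 1^\top\sigma$ with $\sigma$ optimal and $\mathbf 1^\top\sigma\ne0$. If $R$ has nonnegative entries, mean pooling is optimal, and no other nonnegative weight vector is.

**(b)** Consider $S^\circ$, and let $w^{\rm eig}$ be a top eigenvector of $R$ with entries summing to one. If $\delta h(w^{\rm eig})\le\rho_{\rm edge}$, then $w^{\rm eig}$ minimizes the threshold (3). It also maximizes the alignment formula of Theorem 2(b) among weights above their threshold. The condition holds for large $V$ whenever $\|\bar w^{\rm eig}\|_\infty^2\log V\to0$.

*Proof.* See Appendix E.

For example, take the prefix model $R=\mathbf 1_L\mathbf 1_L^\top\oplus I_{T-L}$ with fixed $2\le L<T$. The objective in (a) equals $L^2$ for $w^{\rm eig}$ and $L^2+T-L$ for mean pooling. Between the two thresholds, mean pooling has alignment tending to one and $w^{\rm eig}$ has alignment tending to zero.

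## 5 A Particular Case: Causal Self-Attention

Averaging causal attention with vanishing scores gives the deterministic harmonic weights of [1]:
$$w_t=\frac1T\Big(\mathbb 1\{t=1\}+\sum_{k=t}^{T-1}\frac1k\Big).$$
For fixed $T\ge2$ and entrywise nonnegative $R$, Theorem 3(a) shows that their threshold is strictly larger than that of mean pooling. They also need longer sequences to suppress hubs.

**Proposition 2 (Critical length for harmonic weights).** If $T/(\log V\log\log V)\to b\in(0,\infty)$, then $\rho_{\rm hub}\to\delta+\gamma/(2b)$. Hence $\lim\rho_{\rm hub}\le\rho_{\rm edge}$ if and only if $b\ge\gamma/(2(\rho_{\rm edge}-\delta))$.

*Proof.* See Appendix E.

## 6 Conclusion

Centered PCA depends on the weights through two scalars, $\alpha/\kappa$ and the hub level $h(w)$. The first rewards weight on correlated positions, and the second penalizes concentration on a few positions. Together they determine the top eigenvalue, the threshold and the alignment, from bounded to nearly linear sequence length.

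**Extensions and open problems.** We have not treated *(i)* the alignment exactly at the threshold, *(ii)* non-Gaussian tables, *(iii)* nonuniform token frequencies, or *(iv)* weights that depend on the embeddings.

## Appendix A. Concentration Estimates and the Hub Level

**Conventions.** An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(V^{-D})$ for every $D$. We may pass to subsequences, so we assume that $h$ and the spike strengths converge in $[0,\infty]$. Strict inequalities between fixed parameters and $c$ or $h$ refer to their limits. The Cauchy transform of a measure $\nu$ is $\int(z-\lambda)^{-1}d\nu(\lambda)$. Put
$$\beta_n=\sqrt c\,b_n,\qquad M_k=\sum_{n\le k}\beta_n\beta_n^\top,\qquad \tau=k/N ,$$
so that $K=M_N$. Let $\mathcal N_k(x)$ be the number of eigenvalues of $M_k$ above $x$.

Write $P=P_++P_-$, where $P_\pm$ projects onto the zero-sum vectors supported on one class. Given the signs, the $y_{n,t}$ are independent and centered, with squared norm $1-2/V$ and covariance $(2/V)P_{\xi_{n,t}}$. Unconditionally their covariance is $P/V$.

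Call the signs *balanced* if $|\sum_{n\le k}\xi_{n,t}|\le V^{2/3}$ for all $k,t$. This holds w.o.p. by Hoeffding's inequality. It implies, in operator norm,
$$\sum_{n\le k}\mathbb E[\beta_n\beta_n^\top\mid\xi]=\tau P+O(V^{-1/3}).\tag{4}$$

We use three standard tail bounds.

- *Chernoff.* A sum of independent $[0,a]$-valued variables with total mean at most $m$ exceeds $\epsilon$ with probability at most $(em/\epsilon)^{\epsilon/a}$.
- *Freedman* [19]. A martingale started at zero, with increments bounded by $a$ and predictable variation at most $\sigma^2$, reaches $\epsilon$ with probability at most $(e\sigma^2/(a\epsilon))^{\epsilon/a}$.
- *Matrix Bennett* [20, Theorem 6.1]. Let $X_i$ be independent centered $d_1\times d_2$ matrices with $\|X_i\|\le a$. Suppose $\sum\mathbb EX_iX_i^\top$ and $\sum\mathbb EX_i^\top X_i$ have norm at most $\sigma^2$. Then $\mathbb P(\|\sum X_i\|\ge\epsilon)\le(d_1+d_2)(e\sigma^2/(a\epsilon))^{\epsilon/a}$.

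**Lemma 1 (Off-diagonal forms).** Let $X_1,\dots,X_m$, with $m\le V^2$, be independent centered vectors such that $\|X_i\|\le\omega$ and $\sum\mathbb EX_iX_i^\top\preceq(2/V)I$. Let $H$ be real symmetric with $\|H\|\le1$. For $0<\epsilon\le L$,
$$\mathbb P\Big(\Big|\sum_{i\ne j}X_i^\top HX_j\Big|\ge\epsilon,\ \sum_i\|X_i\|^2\le L\Big)\le3\Big(\frac{44\sqrt L\log V}{V\omega\epsilon}\Big)^{\epsilon/(3\omega\sqrt L)} .$$

*Proof.* Reveal the vectors in a uniformly random order, and let $U_j$ be the partial sums. Given the past, the $j$th vector is centered with covariance at most $2I/(V(m-j+1))$. The form is the final value of the martingale with increments $2(U_j-U_{j-1})^\top HU_{j-1}$. Stop this martingale when $\|U_j\|^2$ first exceeds $2L$. Its increments are then at most $3\omega\sqrt L$, and its predictable variation is at most $48L\log V/V$. If stopping occurs and $\sum\|X_i\|^2\le L$, the martingale for $H=I$ has exceeded $L\ge\epsilon$. Apply Freedman's bound to $H$, $-H$ and $I$. ∎

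**Lemma 2 (Moments of one column).** Condition on the signs, and let $b=\sum_t\bar w_ty_t$ be a column of $B$. Let $f\in\mathbb C^V$ and $\|H\|\le1$.

(a) The form $Q=\sum_{t\ne t'}\bar w_t\bar w_{t'}y_t^\top Hy_{t'}$ satisfies $\mathbb E[|Q|^2\mid y_t]\le C/V$ for each $t$. Also $\mathbb E\|b\|^4\le C$ and
$$\mathbb E|f^\top b|^4\le C\big(\|\bar w\|_\infty^2/V+V^{-2}\big)\|f\|^4 .$$

(b) If $\mathbb E[|W|^2\mid y_t]\le a^2$ for all $t$, then $\mathbb E[|f^\top b|^2|W|]\le5a\|f\|^2/V$.

*Proof.* For (a), expand the powers and use independence, centering, $\|y_t\|\le1$ and $\mathbb Ey_ty_t^\top\preceq2I/V$. For (b), take $\|f\|=1$ and expand $|f^\top b|^2$. The diagonal terms contribute at most $2a/V$, by conditioning on $y_t$. The off-diagonal sum has $L^2$ norm at most $2\sqrt2/V$, and Cauchy–Schwarz applies. ∎

Let $\theta_*$ be the minimizer in (2). Define the weighted token counts
$$h_{v,k}=c\sum_{n\le k}\sum_t\bar w_t^2\,\mathbb 1\{x_{n,t}=v\}.$$

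**Lemma 3 (Hub level).** Fix $\epsilon>0$.

(a) For large $V$ we have $h=\Gamma'(\theta_*)$, $\theta_*\ge1$, and
$$c\log V\le\theta_*(h-1)\le2c\log V,\qquad\theta_*\|\bar w\|_\infty^2\le\log\log V .$$
In particular $h=O(\log V)$. If $h\le\log^{1/4}V$, then $\|\bar w\|_\infty\le\log^{-1/3}V$.

(b) With probability tending to one, $h_{v,k}-\tau\le(1+\epsilon)h-1$ for all $v,k$.

(c) If $\lim h>1$, then $\max_vh_{v,N}\ge(1-\epsilon)h$ with probability tending to one.

*Proof.* (a) The first-order condition is $h=\Gamma'(\theta_*)$, or equivalently
$$\sum_tJ\big(e^{\theta_*\bar w_t^2}\big)=c\log V.\tag{5}$$
Comparing power series gives $J(e^x)\le x(e^x-1)\le2J(e^x)$ for $x\ge0$. Summing over $t$ bounds $\theta_*(h-1)$. The left side of (5) is bounded when $\theta_*\le1$, so $\theta_*\ge1$. Each of its terms is at most $c\log V$, which gives the bound on $\theta_*\|\bar w\|_\infty^2$.

(b) Condition on balanced signs. The process $\theta_*h_{v,k}/c$ has independent increments in $k$, and
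$$\log\mathbb Ee^{\theta_*h_{v,k}/c}\le(k+V^{2/3})\Gamma(\theta_*)/V .$$
Apply the maximal inequality to its exponential martingale. Outside an event of probability $V^{-1-\epsilon/2}$, for all $k$,
$$\theta_*h_{v,k}\le(\tau+o(1))\Gamma(\theta_*)+(1+\epsilon/2)c\log V .$$
Use $\Gamma(\theta_*)\ge\theta_*$ and $\tau\le1$, and take a union bound over $v$.

(c) Condition on balanced signs. Take $\epsilon$ small enough that $a=(1-\epsilon/2)h>1$, and choose $\vartheta\in(0,\theta_*)$ with $\Gamma'(\vartheta)=a$. The Legendre transform of $\Gamma$ is convex, vanishes at $1$, and equals $c\log V$ at $h$. Hence
$$\vartheta a-\Gamma(\vartheta)\le(1-\epsilon/2)c\log V .$$
Tilt the law by $e^{\vartheta h_{v,N}/c}$. Since $e^{\vartheta\bar w_t^2}\le\log V$, the logarithm of the normalizing constant is $(1+o(1))\Gamma(\vartheta)/c$. Under the tilt, $h_{v,N}$ has mean $(1+o(1))a$ and variance $O(\|\bar w\|_\infty^2a)=o(a^2)$. Also $\vartheta a=O(\log V)$ by (a). Undoing the tilt gives
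$$\mathbb P\big(h_{v,N}\ge(1-\epsilon)h\big)\ge V^{-1+\epsilon/2-o(1)} .$$
The $h_{v,N}$ are weighted occupancy counts of independently placed balls, so they are negatively associated [21]. The probability that all of them are below $(1-\epsilon)h$ is therefore at most $\exp(-V^{\epsilon/2-o(1)})$. ∎

## Appendix B. Resolvent Estimates

Let $\nu_\tau$ be the Marchenko–Pastur law whose Cauchy transform $g=g_\tau(z)$ solves
$$z=\frac1g+\frac{\tau}{1-cg}.$$
It is supported in $[0,(\sqrt\tau+\sqrt c)^2]$, and $\nu_1=\mathrm{MP}_c$. For $\ell>c+\sqrt c$ put
$$x_\ell(\tau)=\ell+\frac{\tau\ell}{\ell-c},\qquad\text{so that}\qquad g_\tau(x_\ell(\tau))=\frac1\ell.\tag{6}$$
This line increases with $\ell$. It stays above $(\sqrt\tau+\sqrt c)^2$ by a positive amount, uniformly in $\tau\in[0,1]$.

The companion law of $\nu_\tau$ has Cauchy transform $\tilde g_\tau=1/(z(1-cg_\tau))$. For $a\ge0$, the Nevanlinna representation shows that $1/(z-az\tilde g_\tau)$ is the Cauchy transform of a probability measure $\sigma_{\tau,a}$ on $[0,\infty)$. At $z=x_\ell(\tau)$ its denominator equals $\ell(\ell-c+\tau-a)/(\ell-c)$. Consequently,
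$$\begin{aligned}&\sigma_{\tau,a}\big([x_\ell(\tau),\infty)\big)=0&&\text{if }a-\tau<\ell-c,\\&\sigma_{1,a}(\{\Phi(a)\})>0&&\text{if }a>1+\sqrt c .\end{aligned}\tag{7}$$

Let $\mathcal D=\{z\in\mathbb C:|z+2z_0|\le z_0\}$, where $z_0\ge2$ is a large constant.

**Lemma 4 (Fixed directions).** Suppose $\|\bar w\|_\infty\le\omega$, where $V^{-1/3}\le\omega\to0$. Condition on balanced signs, and let $z\in\mathcal D$.

(a) Uniformly in $k$, $z$ and real $f\in\operatorname{ran}P$ with $\|f\|\le1$,
$$\big\|f^\top(z-M_k)^{-1}f-g_\tau\|f\|^2\big\|_{L^2}\le C\omega .$$

(b) If $f\in\mathbb R^N$ is a unit vector with $\|f\|_\infty\to0$, then $f^\top(z-cB^\top B)^{-1}f-\tilde g_1\to0$ in $L^2$.

*Proof.* Put $G=(z-M_k)^{-1}$. Let $G_n$ be the same resolvent with column $n$ omitted, and let $q_n=\beta_n^\top G_n\beta_n$. Both $q_n$ and $g$ have nonpositive real part, so $|1-q_n|\ge1$ and $|1-cg|\ge1$. We have
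$$G-G_n=\frac{G_n\beta_n\beta_n^\top G_n}{1-q_n},\qquad G\beta_n=\frac{G_n\beta_n}{1-q_n}.\tag{8}$$

(a) Let $\Delta$ be the supremum over $f$ of the norm to be bounded. The constants below do not depend on $z_0$. By (8) and Lemma 2(a),
$$\mathbb E|f^\top(G-G_n)f|^2\le C\omega^2/V,\qquad\|\mathbb E(G-G_n)\|\le C/V .$$
The Efron–Stein inequality gives $\operatorname{Var}(f^\top Gf)\le C\omega^2$. Split $q_n$ into $c\sum_t\bar w_t^2y_{n,t}^\top G_ny_{n,t}$ and its off-diagonal part. Since $G_n$ is independent of column $n$,
$$\|q_n-cg\|_{L^2}\le C(\Delta+\omega).\tag{9}$$

From $zG-I=GM_k$ and (8),
$$zf^\top Gf-\|f\|^2=\sum_{n\le k}\frac{(f^\top G_n\beta_n)(\beta_n^\top f)}{1-q_n}.$$
Deleting $y_{n,t}$ changes $q_n$ by at most $C\omega(1+\|b_n-\bar w_ty_{n,t}\|)$. Thus, given $G_n$, conditioning also on $y_{n,t}$ increases the $L^2$ norm of $q_n-cg$ by at most $C\omega$. Apply Lemma 2(b) conditionally on $G_n$, to the vectors $f$ and $G_nf$. Together with (9), it shows that replacing every $q_n$ by $cg$ changes the expected sum by at most $C(\Delta+\omega)$. Now (4) gives
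$$\Big|\Big(z-\frac\tau{1-cg}\Big)\mathbb Ef^\top Gf-\|f\|^2\Big|\le C(\Delta+\omega).$$
The factor in parentheses is $1/g$, and $|g|\le1/z_0$. Hence $\Delta\le C\Delta/z_0+C\omega$, which proves (a) for large $z_0$.

(b) Take $k=N$. Put $\phi=\sum_nf_n\beta_n$, $\phi_n=\phi-f_n\beta_n$ and $\psi_n=\beta_n^\top G_n\phi_n$. Then $zf^\top(z-cB^\top B)^{-1}f=1+\phi^\top G\phi$, and (8) gives
$$\phi^\top G\phi=\sum_n\frac{f_n^2q_n+f_n\psi_n}{1-q_n},\qquad \phi^\top G\phi-\phi_n^\top G_n\phi_n=\frac{\psi_n^2+2f_n\psi_n+f_n^2q_n}{1-q_n}.$$
Lemma 2(a) and independence give $\mathbb E\|\phi_n\|^4\le C$. Therefore $\mathbb E\psi_n=0$, $\mathbb E|\psi_n|^2\le C/V$ and $\mathbb E|\psi_n|^4\le C\omega^2/V$. The first identity, (9) and $\|f\|_1\le\sqrt N$ yield $\mathbb E\phi^\top G\phi=cg/(1-cg)+O(\omega)$. The second identity and Efron–Stein bound the variance by $C(\omega^2+\|f\|_\infty^2)$. ∎

**Lemma 5 (All columns and all tokens).** Suppose $h=O(1)$. Fix $\epsilon>0$ and a compact subset of $C_0([0,\infty))$. W.o.p., the following hold for all $F$ in this subset.

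(a) $\big|\beta_{k+1}^\top F(M_k)\beta_{k+1}-c\int F\,d\nu_\tau\big|\le\epsilon$ for all $k<N$.

(b) $\big|F(M_k)_{vv}-\int F\,d\sigma_{\tau,h_{v,k}}\big|\le\epsilon$ for all $v,k$ with $h_{v,k}\le2h$.

*Proof.* Condition on balanced signs and take $\omega=\log^{-1/3}V$, as Lemma 3(a) permits. Lemma 1 gives $\|b_n\|^2\le2$ w.o.p. The functions $\lambda\mapsto(z-\lambda)^{-1}$ with real $z\in\mathcal D$ span a dense subspace of $C_0([0,\infty))$. It therefore suffices to treat one such function.

(a) We show that $|q_n-cg|\le C\epsilon$ w.o.p. for every $n\le k+1$, where $G_{k+1}=G$. Put $U(v)=|(Pe_v)^\top(G_n-g)Pe_v|\le1$. The average of $U$ over $v$ has expectation $O(\omega)$ by Lemma 4. Changing one column changes $G_n$ by a matrix of bounded rank and norm, so it changes this average by $O(1/V)$. By McDiarmid's inequality the average is $O(\omega)$ w.o.p.

Condition on such a $G_n$. Lemma 1 controls the off-diagonal part of $q_n$, so it remains to bound $\sum_t\bar w_t^2U(x_{n,t})$. The positions with $\bar w_t^2>A/\log V$ have total squared weight at most
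$$\Gamma'(\theta_*)e^{-\theta_*A/\log V}\le he^{-cA/h}.$$
This is below $\epsilon$ for a large constant $A$. By Chernoff's bound, the other positions contribute more than $\epsilon$ with probability at most $(C\omega/\epsilon)^{\epsilon\log V/A}$. This is smaller than every power of $1/V$.

(b) Fix $v$ and $k$. For pairs $(n,t)$ with $\xi_{n,t}=s_v$, draw $x'_{n,t}$ uniformly from the other tokens of that class. Also draw independent Bernoulli$(2/V)$ variables $\chi_{n,t}$ and $\chi^*_{n,t}$. Set $x_{n,t}=v$ if $\chi_{n,t}=1$, and $x_{n,t}=x'_{n,t}$ otherwise. For the remaining pairs put $\chi=\chi^*=0$. Using $\chi^*$ in place of $\chi$ gives a second copy $B^*$ of $B$. We restrict both matrices to their first $k$ columns.

Row $v$ of $B$ is
$$r=\sum_{n,t}X_{n,t},\qquad X_{n,t}=\bar w_t(\chi_{n,t}-\mathbb E\chi_{n,t})e_n,\tag{10}$$
and it is independent of $B^*$. When $h_{v,k}\le2h$ we have $c\sum\|X_{n,t}\|^2=h_{v,k}+o(1)$.

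Let $B_-$ and $B_-^*$ be the matrices with row $v$ removed. Put $H=(z-cB_-^\top B_-)^{-1}$, and define $H^*$ likewise. Schur's formula gives
$$G_{vv}=\frac1{z(1-c\,r^\top Hr)},\qquad r^\top Hr\le0 .$$
We evaluate $r^\top Hr$ in three steps.

First,
$$B_-^*-B_-=\sum_{n,t}\bar w_t(\chi_{n,t}-\chi_{n,t}^*)e_{x'_{n,t}}e_n^\top .$$
The summands are independent and centered, with norm at most $\omega$ and variance parameter $O(1/V)$. By matrix Bennett, this difference has norm at most $\epsilon$ w.o.p. The map $B_-\mapsto H$ is Lipschitz in operator norm, because $H$ is a multiple of a block of the resolvent of the symmetric dilation of $\sqrt cB_-$ at $i\sqrt{|z|}$. Thus $\|H-H^*\|\le C\epsilon$.

Second, apply Lemma 1 conditionally on $B^*$. W.o.p. on the event $h_{v,k}\le2h$, it gives $\|r\|^2\le C$ and
$$r^\top H^*r=\sum_nm_nH^*_{nn}+O(\epsilon),\qquad m_n=\sum_t\|X_{n,t}\|^2 .$$

Third, Chernoff's bound gives $\max_nm_n\le\epsilon$ w.o.p. The matrix $H^*$ differs from $(z-cB^{*\top}B^*)^{-1}$ by a rank-one matrix of bounded norm. We may therefore use the latter in the sum, at cost $O(\epsilon)$. Its diagonal entries are $1/(z(1-q_n^*))=\tilde g_\tau+O(\epsilon)$, by the proof of (a) applied to $B^*$.

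Hence $c\,r^\top Hr=h_{v,k}\tilde g_\tau+O(\epsilon)$, which proves (b). ∎

## Appendix C. Norm of the Co-occurrence Matrix (Theorem 1)

Expectations in this appendix include the signs. We use deterministic parameters $p,\eta\in(0,1]$ and $\theta,L>0$ such that
$$1\le\theta\le\log^2V,\qquad\theta L\le\tfrac14\log V,\qquad p\,\theta^2\,\Gamma'(\eta\theta)^2\to0.\tag{11}$$

### C.1 A barrier inequality

**Lemma 6 (Tilted second moment).** Assume (11). Let $\Pi\preceq P$ be a deterministic projection with rank at most $pV$ and diagonal entries at most $\eta$. Let $b$ be a column of $B$. Uniformly in $\Pi$, unit vectors $f$ and $\vartheta\in[0,\theta]$,
$$\mathbb E\Big[(f^\top b)^2e^{\vartheta\|\Pi b\|^2}\mathbb 1\{\|\Pi b\|^2\le L\}\Big]\le(1+o(1))\frac{\Gamma'(\eta\vartheta)}V .$$

*Proof.* Condition first on the signs. Write $\|\Pi b\|^2=\sum_t\bar w_t^2\|\Pi y_t\|^2+Q$, and put $W_t=\exp(\vartheta\bar w_t^2\|\Pi y_t\|^2)$. On the indicated event,
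$$e^{\vartheta\|\Pi b\|^2}\le\prod_tW_t+\theta e^{\theta L}|Q| .$$
By Lemma 2, the second term contributes at most $C\theta V^{1/4}V^{-3/2}=o(1/V)$.

We have $\|\Pi y_t\|^2\le\eta$ and $\mathbb E\|\Pi y_t\|^4\le2p$. Hence $1\le W_t\le e^{\eta\vartheta\bar w_t^2}$, and
$$\sum_t\|W_t-1\|_{L^2}\le\sqrt{2p}\,\theta\,\Gamma'(\eta\theta)=o(1).$$
Expand $(f^\top b)^2$, and use independence, $\mathbb EW_t\ge1$ and $\mathbb Ey_t=0$. This gives
$$\mathbb E\Big[(f^\top b)^2\prod_tW_t\Big]\le\Big(\prod_t\mathbb EW_t\Big)\Big[\sum_t\bar w_t^2e^{\eta\vartheta\bar w_t^2}\,\mathbb E(f^\top y_t)^2+\Big(\sum_t\big|\mathbb E[f^\top y_t\,(W_t-1)]\big|\Big)^2\Big].$$
The product is $1+o(1)$. The last square is $o(1/V)$ by Cauchy–Schwarz. After averaging over the signs, $\mathbb E(f^\top y_t)^2\le1/V$. ∎

Given $q\in(0,1)$ and $x_0>a>0$, define the barrier $x_k=x_0+\tau/(1-q)$. Let $\Pi_k$ be the spectral projection of $M_k$ on $(x_k-a,\infty)$. Note that $\Pi_k\preceq P$. Let $\mathcal A_k$ be the event that

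1. $\Pi_k$ has rank at most $pV$ and diagonal entries at most $\eta$;
2. $\beta_{k+1}^\top(x_k-M_k)^{-1}(I-\Pi_k)\beta_{k+1}\le q$, with the inverse taken on $\ker\Pi_k$;
3. $\|\Pi_kb_{k+1}\|^2\le L$.

Put $\mathcal A=\bigcap_{k<N}\mathcal A_k$.

**Lemma 7 (Barrier).** Assume (11). There is a deterministic $m=(1+o(1))\Gamma(\eta\theta)/\eta$ such that, for all $k\le N$ and $r\ge0$,
$$\mathbb E\Big[\mathcal N_k\Big(x_0+\frac{\tau m/\theta+r}{1-q}\Big)\mathbb 1_{\mathcal A}\Big]\le(V+N\theta)e^{-\theta r/c}.$$

*Proof.* Put $\hat\theta=\theta(1-q)/c$, $F_k(x)=e^{\hat\theta\max(x,x_k)}$ and $\Psi_k=\operatorname{tr}F_k(M_k)$. Work on $\mathcal A_k$. Let $\beta'=(I-\Pi_k)\beta_{k+1}$ and $\beta''=\Pi_k\beta_{k+1}$. By Cauchy–Schwarz,
$$\beta_{k+1}\beta_{k+1}^\top\preceq\frac{\beta'\beta'^\top}q+\frac{\beta''\beta''^\top}{1-q}.$$
Condition 2 says that $M_k+\beta'\beta'^\top/q\preceq x_kI$ on $\ker\Pi_k$. Let $A$ be the restriction of $M_k$ to $\operatorname{ran}\Pi_k$, and let $A^+=A+\beta''\beta''^\top/(1-q)$. Then
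$$M_{k+1}\preceq x_kI\oplus A^+ .$$
Both $F_k(x)$ and $e^{\hat\theta x}-F_k(x)$ are nondecreasing, and $F_k$ is constant below $x_k$. Therefore
$$\operatorname{tr}F_k(M_{k+1})-\Psi_k\le\operatorname{tr}F_k(A^+)-\operatorname{tr}F_k(A)\le\operatorname{tr}e^{\hat\theta A^+}-\operatorname{tr}e^{\hat\theta A}.$$
With $b''=\Pi_kb_{k+1}$ we have $\hat\theta A^+=\hat\theta A+\theta b''b''^\top$. The Golden–Thompson inequality $\operatorname{tr}e^{X+X'}\le\operatorname{tr}(e^Xe^{X'})$ bounds the last difference by
$$b''^\top e^{\hat\theta A}b''\int_0^\theta e^{\vartheta\|b''\|^2}d\vartheta .$$
The column $b_{k+1}$ is independent of the earlier sequences. Apply Lemma 6 to each eigenvector of $A$ and integrate in $\vartheta$. The conditional expectation of this bound, multiplied by $\mathbb 1_{\mathcal A_k}$, is at most $(m/V)\Psi_k$. We may take $m\ge\theta$.

Moving the barrier has a small cost. Since $\hat\theta(x_{k+1}-x_k)=\theta/V$, we have $F_{k+1}-F_k\le(\theta/V)e^{\hat\theta x_{k+1}}$. Thus $E_k=\mathbb E[\Psi_k\mathbb 1_{\mathcal A_0\cap\dots\cap\mathcal A_{k-1}}]$ satisfies
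$$E_0=Ve^{\hat\theta x_0},\qquad E_{k+1}\le e^{m/V}E_k+\theta e^{\hat\theta x_0+(k+1)m/V}.$$
By induction, $E_k\le(V+k\theta)e^{\hat\theta x_0+km/V}$. The lemma follows from $\mathcal N_k(x)\le e^{-\hat\theta x}\Psi_k$. ∎

We use two choices of barrier.

**Bounded $h$.** Fix $\ell>c+\sqrt c$, $a>0$ and $\eta\in(0,1]$. Take
$$q=c/\ell,\qquad x_0=\ell+a,\qquad L=2\eta .$$
Then $x_k-a$ is the line $x_\ell(\tau)$ of (6). Majorize the function of $M_k$ in condition 2 by a continuous compactly supported function that agrees with it on $[0,x_\ell(\tau)]$. These majorants can be chosen in a compact family. By (6), $cg_\tau(x_\ell(\tau)+a)$ is below $q$ by a uniform margin. Lemma 5(a) therefore gives condition 2 w.o.p. By Lemma 1, condition 3 holds w.o.p. on the event in condition 1.

**Divergent $h$.** Fix $\epsilon\in(0,1/3)$. Take
$$q=\epsilon,\qquad a=\epsilon h,\qquad x_0=2\epsilon h,\qquad\eta=1,\qquad L=\sqrt h .$$
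Apply Lemma 1 with $\omega=1$ and both of its other parameters equal to $\sqrt h/2$. The exponent diverges, so $\|b_n\|^2\le\sqrt h$ w.o.p. This gives condition 3. It also gives condition 2, whose left side is at most $c\sqrt h/a\to0$.

In both cases only condition 1 and (11) remain to be checked.

### C.2 There are few outliers

**Lemma 8.** (a) If $h=O(1)$ and $\ell>c+\sqrt c$, then w.o.p. $\mathcal N_k(x_\ell(\tau))\le V/\log^3V$ for all $k$.

(b) If $h\to\infty$ and $\epsilon>0$, then w.o.p. $\mathcal N_k(\epsilon h)\le V/\log^3V$ for all $k$.

*Proof.* Changing one sequence changes $\mathcal N_k(x)$ by at most one. By McDiarmid's inequality, this count is w.o.p. within $V^{2/3}$ of its mean. It suffices to estimate means.

*Step 1: a weak bound.* We first obtain the bound $V\log^{-\varsigma}V$ for some $\varsigma\in(0,1/5]$. If $h>\log^{1/4}V$, this follows from $\mathbb E\operatorname{tr}M_k\le V$.

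Otherwise Lemma 4(a) applies with $\omega=\log^{-1/3}V$. The mean spectral distribution of $M_k$ then has Cauchy transform $g_\tau+O(\omega)$ on $\mathcal D$. Let $\varphi(\lambda)=\lambda/(\lambda+2z_0)$. For $\lambda\ge0$,
$$\varphi(\lambda)^j=1-\frac1{2\pi i}\oint_{\partial\mathcal D}\frac{\varphi(z)^j}{z-\lambda}\,dz ,$$
and $|\varphi|\le3$ on $\partial\mathcal D$. Markov's inequality gives
$$\frac{\mathbb E\,\mathcal N_k(x_\ell(\tau))}V\le\frac{\varphi\big((\sqrt\tau+\sqrt c)^2\big)^j+C3^j\omega}{\varphi(x_\ell(\tau))^j}.$$
Take $j$ to be the integer part of a small multiple of $\log\log V$. This gives the weak bound in (a). It also gives it in (b), since eventually $\epsilon h>x_\ell(1)$.

*Step 2: improvement.* Apply Lemma 7 with $p=\log^{-\varsigma}V$ and $\eta=1$. Take $\theta=\log^{\varsigma/3}V$ if $h\le\log^{1/4}V$, and $\theta=1$ otherwise. In the first case $\Gamma'(\theta)\to1$, and in the second $\Gamma'(\theta)\le e$. So (11) holds, and $\mathcal A$ holds w.o.p. by Step 1.

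For (a), we have $m/\theta\to1$. Taking $r=a$ bounds the expected number of eigenvalues above $x_\ell(\tau)+Ca$ by
$$CV\theta e^{-a\theta/c}+o(1)=o(V/\log^3V).$$
Since $\ell>c+\sqrt c$ and $a>0$ are arbitrary, (a) follows.

For (b), take $r=\epsilon h$. As $\theta h\ge\log^{\varsigma/3}V$, the expected number of eigenvalues above $4\epsilon h$ is $o(V/\log^3V)$. Since $\epsilon$ is arbitrary, (b) follows. ∎

### C.3 Proof of Theorem 1

**Upper bound for bounded $h$.** Fix $\ell>\ell'>c+\max\{\sqrt c,h-1\}$. By Lemma 3(b) and (7), with probability tending to one, every $h_{v,k}$ is at most $2h$ and every $\sigma_{\tau,h_{v,k}}$ is supported in $[0,x_{\ell'}(\tau)]$. Apply Lemma 5(b) to the piecewise linear cutoff that equals one below $x_{\ell'}(\tau)$ and zero above $x_\ell(\tau)$. For any fixed $\eta>0$, this gives $(\Pi_k)_{vv}\le\eta$ for all $v,k$. Together with Lemma 8, it shows that $\mathbb P(\mathcal A)\to1$ for $p=\log^{-3}V$.

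Take $\theta=A\log V$ for a constant $A$, and then $\eta\le\min\{1/(8A),c/(Ah)\}$. By Lemma 3(a), $\eta\theta\le\theta_*$. Convexity of $\Gamma'$ gives
$$\frac{\Gamma(\eta\theta)}{\eta\theta}\le\Gamma'(\eta\theta)\le1+(h-1)\frac{\eta\theta}{\theta_*}\le1+\frac{A\eta h^2}c .$$
So (11) holds. Lemma 7 with $r=2c/A$ shows that, with probability tending to one,
$$\|K\|\le\ell+a+\frac{\ell}{\ell-c}\Big(1+\frac{A\eta h^2}c+\frac{2c}A+o(1)\Big).$$
Let $\eta\to0$, then $A\to\infty$ and $a\to0$, and finally $\ell\downarrow c+\max\{\sqrt c,h-1\}$. The right side tends to $\Phi(h)$.

**Upper bound for divergent $h$.** Take $p=\log^{-3}V$ and $\theta=\theta_*$. Since $\theta_*\Gamma'(\theta_*)=\theta_*h=O(\log V)$, (11) holds. By Lemma 8, $\mathcal A$ holds w.o.p. Lemma 7 with $r=(1+\epsilon)c\log V/\theta_*$ gives, with probability tending to one,
$$\|K\|\le2\epsilon h+\frac{1+\epsilon}{1-\epsilon}\,h .$$
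This suffices, because $\Phi(h)\sim h$.

**Lower bound.** If $\lim h\le1+\sqrt c$, Lemma 4(a) shows that the spectral distribution of $K$ approaches $\mathrm{MP}_c$, whose right edge is $(1+\sqrt c)^2$.

Otherwise Lemma 3 provides a token $v$ with $h_{v,N}=(1+o_P(1))h$. If $h$ is bounded, Lemma 5(b) and the atom in (7) force an eigenvalue within $o_P(1)$ of $\Phi(h)$. If $h\to\infty$, apply Lemma 1 to the row (10), with $H=I$, $\omega=1$, $L=3h/c$ and deviation $\epsilon h/c$. W.o.p., every token with $h_{v,N}\le2h$ satisfies $K_{vv}\ge h_{v,N}-\epsilon h-o(1)$. Since $\|K\|\ge K_{vv}$, the proof is complete. ∎

## Appendix D. Bulk, Outliers and Alignment (Proposition 1 and Theorem 2)

Recall that $YY^\top=ZKZ^\top/V$, with $Z$ independent of $K$. By (1), the matrices $S/\kappa$ and $YY^\top$ differ by bounded rank.

### D.1 Proof of Proposition 1

Suppose $\|\bar w\|_\infty\to0$. By Lemma 4(a), the spectral distribution of $K$ converges to $\nu=\mathrm{MP}_{\gamma/\delta}$. By [22], that of $YY^\top$ converges to the law whose Cauchy transform $g_S$ solves
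$$z=\Xi\Big(\frac1{\delta g_S(z)}\Big),\qquad\Xi(x)=x\Big(\delta+\int\frac{\lambda}{x-\lambda}\,d\nu(\lambda)\Big).$$
By [23], the right edge of this law is the minimum of $\Xi$ to the right of $\operatorname{supp}\nu$. Beyond the minimizer, $g_S(\Xi(x))=1/(\delta x)$.

At $x=\Phi(a)$ with $a>1+\sqrt c$, the integral equals $1/(a-1)$ by (6). Hence $\Xi(\Phi(\rho/\delta))=\Lambda(\rho)$, and the edge is $\Lambda(\rho_{\rm edge})$. Put $\underline g_S=\gamma g_S+(1-\gamma)/z$ and $D=zg_S\underline g_S$. For $\rho>\rho_{\rm edge}$,
$$g_S(\Lambda(\rho))=\frac1{\delta\Phi(\rho/\delta)}=\frac{\rho-\delta}{\rho(\rho-\delta+\gamma)},\qquad D(\Lambda(\rho))=\frac1\rho.\tag{12}$$
In terms of $\psi=zg_S-1=1/(\rho-\delta)$, we have $z=(1+\psi)(1+\delta\psi)(1+\gamma\psi)/\psi$. The $S$-transform of the limit is therefore $1/((1+\delta\psi)(1+\gamma\psi))$, which identifies it as $\mathrm{MP}_\delta\boxtimes\mathrm{MP}_\gamma$.

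Conversely, suppose $\|\bar w\|_\infty\ge\epsilon$ along a subsequence, and fix a large $a$. The count $h_{v,N}$ dominates $c\epsilon^2\operatorname{Bin}(N,1/V)$. The off-diagonal part of $\|r\|^2$ in (10) has variance $O(1/V)$, so $K_{vv}-h_{v,N}=o_P(1)$. Thus $\mathbb E(K_{vv}-a)_+$ is bounded away from zero.

By convexity, $\operatorname{tr}(K-a)_+\ge\sum_v(K_{vv}-a)_+$. By Lemma 2(a), $\mathbb E\operatorname{tr}K^2\le CV$. Cauchy–Schwarz then gives $\mathbb E\mathcal N_N(a)\ge2pV$ for some constant $p\in(0,\delta/4]$. So $\mathcal N_N(a)\ge pV$ with probability at least $p$. On this event $YY^\top\succeq aZ'Z'^\top/V$, where $Z'$ is a $d\times\lfloor pV\rfloor$ standard Gaussian matrix. With probability tending to one, the latter has $\lfloor pV\rfloor$ eigenvalues above $a\delta/5$. For $a\delta/5>\Lambda(\rho_{\rm edge})$, this rules out convergence to $\mathrm{MP}_\delta\boxtimes\mathrm{MP}_\gamma$. ∎

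### D.2 The norm of the noise

Put $\rho_Y=\max\{\rho_{\rm edge},\rho_{\rm hub}\}$.

**Lemma 9.** $\|Y\|^2/\Lambda(\rho_Y)\to1$ in probability.

*Proof. Upper bound.* Condition on $K$, and let $\mathsf g\in\mathbb R^d$ and $\mathsf g'\in\mathbb R^V$ be independent standard Gaussian vectors. For unit $f$ and for $v\in K^{1/2}\mathbb S^{V-1}$, compare the processes $f^\top Zv$ and $\|v\|\mathsf g^\top f+\mathsf g'^\top v$. The increment variance of the second exceeds that of the first by
$$(\|v\|-\|v'\|)^2+2(1-f^\top f')(\|v\|\|v'\|-v^\top v')\ge0 .$$
For $x>\|K\|$ and unit $v_0$, Cauchy–Schwarz gives
$$\|\mathsf g\|\,\|K^{1/2}v_0\|+\mathsf g'^\top K^{1/2}v_0\le\sqrt x\,\big(\|\mathsf g\|^2+\mathsf g'^\top K(x-K)^{-1}\mathsf g'\big)^{1/2}.$$
By the Sudakov–Fernique and Jensen inequalities,
$$\big(\mathbb E[\|Y\|\mid K]\big)^2\le\frac xV\big(d+\operatorname{tr}K(x-K)^{-1}\big).\tag{13}$$
By Gaussian concentration, $\|Y\|$ differs from its conditional mean by $O_P(\sqrt{\|K\|/V})=o_P(1)$.

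If $h$ is bounded, take $x=\Phi(\rho/\delta)$ with $\rho>\lim\rho_Y$, as Theorem 1 permits. The right side of (13) tends to $\Lambda(\rho)$, and we let $\rho\downarrow\lim\rho_Y$. If $h\to\infty$, take $x=(1+\epsilon)\|K\|$. The trace is then at most $\operatorname{tr}K/(\epsilon\|K\|)=o_P(V)$, so the bound is $(1+\epsilon+o_P(1))\delta h$.

*Lower bound.* If $\lim\rho_{\rm hub}\le\rho_{\rm edge}$, use Proposition 1. Otherwise split off a top eigenvector of $K$ to write
$$YY^\top=W+\|K\|\,\mathsf g\mathsf g^\top/V ,$$
where $W\succeq0$ and $\mathsf g$ is standard Gaussian and independent of $(W,K)$. If $h\to\infty$, the second term alone has norm $(1+o_P(1))\delta h$. If $h$ is bounded, the Sherman–Morrison formula shows that the spectral measure of $YY^\top$ at $\mathsf g/\|\mathsf g\|$ has limiting Cauchy transform $g_S/(1-\delta\Phi(h)g_S)$. By (12), this function has a pole at $\Lambda(\rho_{\rm hub})$. ∎

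### D.3 Proof of Theorem 2

Write (1) as $u_1f_1^\top+u_0f_0^\top+Y$, where
$$u_1=\frac{\tilde\mu}{\|\tilde\mu\|},\quad f_1=\frac{\|\tilde\mu\|\,\zeta}{\sqrt N},\quad u_0=\frac{\bar z}{\|\bar z\|},\quad f_0=\frac{\|\bar z\|}{\sqrt\kappa}\,\mathbf n,\quad\mathbf n=\frac{\mathbf 1}{\sqrt N}.$$
For $S^\circ$ the corresponding matrix is $u_1(P_Nf_1)^\top+YP_N$.

The $\zeta_n$ are i.i.d. and centered, with variance $\alpha/\kappa$ and $\zeta_n^2\le T$. Also $\|\tilde\mu\|^2=(1+o_P(1))(\|\mu\|^2+\delta)$. Assumption 1 and Chebyshev's inequality give
$$\|f_1\|^2=\rho_{\rm sig}+o_P(1+\rho_{\rm sig}),\qquad\|f_0\|^2=(1+o_P(1))\rho_{\rm mean}.$$
They also show that $\|f_1\|_\infty$, $f_1^\top\mathbf n$ and $u_0^\top u_1$ are $o_P(1)$.

Given $\tilde\mu$, the law of the sample covariance is invariant under orthogonal maps fixing $u_1$. The component of $\hat u$ orthogonal to $u_1$ thus has a uniform direction, and
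$$(\hat u^\top u)^2=\frac{\|\mu\|^2}{\|\mu\|^2+\delta}\,(\hat u^\top u_1)^2+o_P(1).\tag{14}$$
It remains to find $\lambda_1$ and $(\hat u^\top u_1)^2$. We condition on $\tilde\mu$, $\bar z$ and the signs. The law of $Y$ remains invariant under left multiplication by orthogonal matrices. Put $\bar\rho=\max\{\rho_{\rm sig},\rho_0\}$.

**Case 1: $\bar\rho\to\infty$.** The columns of $B$ are conditionally independent and centered, with $\mathbb E\|b_n\|^2\le1$. Hence $\mathbb E\|Y^\top u_i\|^2\le1$, and $\mathbb E\|Yf\|^2\le C\|f\|^2$ for every fixed $f$. Let $\Pi$ project onto $\{u_0,u_1\}^\perp$. Using Lemma 9 we obtain, in operator norm,
$$S/\kappa=\rho_{\rm sig}u_1u_1^\top+\rho_{\rm mean}u_0u_0^\top+\Pi YY^\top\Pi+o_P(\bar\rho).$$
The same holds for $S^\circ$ without the second term, because $\|Y-YP_N\|=\|Y\mathbf n\|=O_P(1)$. Weyl's inequality gives $\lambda_1/\kappa=(1+o_P(1))\bar\rho$. Under (b) or (c), the relevant eigenvalue gap is of order $\bar\rho$. The Davis–Kahan theorem then gives $(\hat u^\top u_1)^2\to1$ or $0$, respectively. Since $\Lambda(\rho)\sim\rho$ and $\Omega(\rho)\to1$ as $\rho\to\infty$, (14) proves this case.

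**Case 2: $\bar\rho$ is bounded.** We identify the spike strengths with their limits.

*Step 1: isotropy.* We use [24, Theorem 1]. Consider a Gaussian sample covariance matrix in the proportional regime, whose population covariance has bounded norm and a limiting spectral distribution. Suppose the population spectral measure at a unit vector has that same limit. The theorem states that the sample spectral measure at this vector converges to the limiting spectral distribution of the sample matrix.

Given $B$, the matrix $Y^\top Y$ is such a matrix, with population covariance $(d/N)B^\top B$. Theorem 1 and Lemma 4 verify the hypotheses, almost surely along subsequences. By polarization, for nonreal $z$ and $f,f'\in\{f_1,\mathbf n\}$,
$$f^\top\mathcal Rf'=(f^\top f')\,\underline g_S(z)+o_P(1),\qquad\mathcal R=(z-Y^\top Y)^{-1}.\tag{15}$$
Left invariance gives
$$u_i^\top(z-YY^\top)^{-1}u_j=\mathbb 1\{i=j\}g_S(z)+o_P(1),\qquad u_i^\top Y\mathcal Rf=o_P(1).\tag{16}$$

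For $S^\circ$ we need the same facts for $YP_N$ and $f=P_Nf_1$. Left invariance is unchanged. The analogue of (15) follows from
$$f^\top(z-P_NY^\top YP_N)^{-1}f=f^\top\mathcal Rf-\frac{(f^\top\mathcal R\mathbf n)^2}{\mathbf n^\top\mathcal R\mathbf n}.$$
Moreover, the limiting spectral measure in (15) has no atom at $\Lambda(\rho_Y)$. A top right singular vector of $Y$ is therefore asymptotically orthogonal to $\mathbf n$, and $\|YP_N\|=\|Y\|+o_P(1)$. So the remaining steps apply to $S^\circ$ after dropping $u_0$ and $f_0$.

*Step 2: eigenvalues.* Apply the determinant identity for finite-rank perturbations to the symmetric dilation of $Y$, as in [4]. The eigenvalues of $S/\kappa$ above $\|Y\|^2$ are, with multiplicity, the zeros of a $4\times4$ determinant built from the forms in (15)–(16). By Lemma 9 and Vitali's theorem, this determinant converges locally uniformly off $(-\infty,\Lambda(\rho_Y)]$ to
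$$\big(1-\rho_{\rm sig}D(z)\big)\big(1-\rho_{\rm mean}D(z)\big).$$
Now use (12) and Hurwitz's theorem. Each $\rho\in\{\rho_{\rm sig},\rho_{\rm mean}\}$ that exceeds $\rho_Y$ produces exactly one eigenvalue tending to $\Lambda(\rho)$. All other eigenvalues are at most $\Lambda(\rho_Y)+o_P(1)$.

A top left singular vector of $Y$ is uniformly distributed, so it is asymptotically orthogonal to $u_0$ and $u_1$. Using it as a test vector gives $\lambda_1/\kappa\ge\Lambda(\rho_Y)-o_P(1)$. This proves (a).

*Step 3: alignment.* By the Woodbury formula and (15)–(16), for nonreal $z$ of large modulus,
$$u_1^\top(z-S/\kappa)^{-1}u_1\to\frac{g_S(z)}{1-\rho_{\rm sig}D(z)} .$$
The spectral measure of $S/\kappa$ at $u_1$ thus converges weakly to the measure with this Cauchy transform. By (12), the limit assigns to the point $\Lambda(\bar\rho)$ the mass
$$\lim_{\rho\downarrow\bar\rho}\frac{\big(\Lambda(\rho)-\Lambda(\bar\rho)\big)\,g_S(\Lambda(\rho))}{1-\rho_{\rm sig}/\rho}=\begin{cases}\Omega(\rho_{\rm sig}),&\rho_{\rm sig}>\rho_0,\\0,&\rho_{\rm sig}<\rho_0.\end{cases}$$
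In the first case, $\lambda_1/\kappa$ is the only eigenvalue near this point, so $(\hat u^\top u_1)^2\to\Omega(\rho_{\rm sig})$. In the second case, (a) and the portmanteau theorem give $(\hat u^\top u_1)^2\to0$. Equation (14) completes the proof. ∎

## Appendix E. Thresholds and Weights (Sections 3.5–5)

**Proof of Corollary 1.** Put $x=\theta_*\|\bar w\|_\infty^2$. By (5), $J(e^x)\le c\log V\le TJ(e^x)$, so $x\sim\log\log V$.

The terms of $\Gamma(\theta_*)$ with $\theta_*\bar w_t^2\le\frac12\log\log V$ sum to at most $T\sqrt{\log V}$. The other terms sum to $O(\log V/\log\log V)$, by (5) and the inequality $e^y\le J(e^y)/(y-1)$ for $y>1$. Thus $\Gamma(\theta_*)=o(\log V)$, and
$$\rho_{\rm hub}\sim\frac{\delta c\log V}{\theta_*}\sim\gamma\|\bar w\|_\infty^2\frac{\log V}{\log\log V}.$$
Since $\|\bar w\|_\infty^2\ge1/T$, this is of larger order than $T$. It therefore dominates $\rho_{\rm edge}$, $\rho_{\rm mean}\le\delta T$ and $\delta\alpha/\kappa\le\delta T$. Hence
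$$\rho_{\rm sig}/\rho_0=(1+o(1))\|\mu\|^2/\mu_\star^2+o(1).$$
Finally $\alpha\le T^2\|w\|_\infty^2$, so $\mu_\star\to\infty$. All the claims now follow from Theorem 2. ∎

**Proof of Corollary 2.** For mean pooling, $h=\Gamma'(\theta_*)=e^{\theta_*/T}$. Equation (5) becomes $TJ(h)=c\log V$, and $J$ is increasing on $(1,\infty)$. ∎

**Proof of Theorem 3.** (a) The objective is scale invariant, and vectors with nonzero sum are dense. The supremum is therefore the maximum of $x^\top Rx$ over $[-1,1]^T$. Since $R_{tt}=1$, this function is strictly convex in each coordinate, so every maximizer is a sign vector. If $R$ has nonnegative entries, $\mathbf 1$ is a maximizer. It is the only nonnegative sign vector.

(b) Every $w$ satisfies $\alpha/\kappa\le\lambda_{\max}(R)$ and $\rho_0\ge\rho_{\rm edge}$. Under the stated condition, $w^{\rm eig}$ attains equality in both. It therefore minimizes (3) and maximizes $\rho_{\rm sig}$. The function $\Omega$ increases on $(\rho_{\rm edge},\infty)$, being a product of two positive increasing functions.

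If $\|\bar w\|_\infty^2\log V\to0$, choose $\theta$ in (2) with $\log V\ll\theta\ll\|\bar w\|_\infty^{-2}$. Then $h\to1$, so $\delta h\to\delta<\rho_{\rm edge}$. ∎

**Proof of Proposition 2.** The harmonic weights decrease in $t$ and satisfy
$$\log(T/t)\le Tw_t\le2+\log(T/t).$$
Also $Tw_t-\log(T/t)\to0$ uniformly for $t\ge\epsilon T$. A Riemann sum gives $T\kappa\to\int_0^1\log^2x\,dx=2$. Hence $\|\bar w\|_\infty^2\sim\log^2T/(2T)$. Since $\log T\sim\log\log V$, Lemma 3(a) gives
$$h-1\ge\frac{c\,\|\bar w\|_\infty^2\log V}{\log\log V}=\frac c{2b}+o(1).$$

For the upper bound, fix $\varsigma\in(0,1)$ and take $\theta=\varsigma\log T/\|\bar w\|_\infty^2$. Then
$$\theta\bar w_t^2=\varsigma\,(w_t/w_1)^2\log T\le\varsigma Tw_t .$$
The $t$th term of $\Gamma'(\theta)$ is thus at most $CT^{-1}(2+\log(T/t))^2(T/t)^\varsigma$, which corresponds to an integrable function of $t/T$. For $t\ge\epsilon T$ we have $\theta\bar w_t^2\to0$. By dominated convergence, $\Gamma'(\theta)\to1$. Therefore
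$$h\le\frac{c\log V}\theta+\Gamma'(\theta)=1+\frac c{2b\varsigma}+o(1).$$
Letting $\varsigma\uparrow1$ and using $\delta c\to\gamma$ completes the proof. ∎
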